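# A proof of the rank test for network identifiability without spectral factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weerts, Van den Hof and Dankers characterized global identifiability of a set of stable linear network models, with all nodes measured, by one rank condition per node. Their theorem allows correlated and rank-reduced noise. It requires freely and independently parametrized entries, and one of three conditions on the feedthrough terms: strictly proper modules, no algebraic loops together with instantaneously uncorrelated noise, or a rank condition on the feedthrough from the excitations. We give a short, self-contained proof under these hypotheses. The factorization of singular spectra and the three separate arguments for the feedthrough conditions are replaced by the evaluation of one trace. The only fact about spectra that is needed, besides their nonnegativity, is that the mean of a stable transfer function over the unit circle is its value at infinity.

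## 1 Introduction

A dynamic network model describes how measured signals influence each other through linear modules, under the action of known excitations and unknown disturbances. Second-order statistics of the signals reveal two objects: the transfer function from the excitations to the nodes, and the spectrum of the noise observed at the nodes. Deciding whether these determine the model involves two questions:

- (a) Do they determine the transfer function $T$ from all inputs, including the unmeasured white noise, to the nodes?
- (b) Does $T$ determine the modules and the input filters?

Question (b) is one of linear algebra. It was treated for noise-free networks by Gonçalves and Warnick (2008). Question (a) was studied by Weerts et al. (2015) for full-rank noise with diagonal covariance and no algebraic loops. Weerts et al. (2018a) combined the two in their Theorem 2, a necessary and sufficient rank test that covers rank-reduced noise under any of three feedthrough conditions. Most of their proof concerns (a). It uses the spectral factorization theorem of Youla (1961), a second factorization with a square factor, an $LDL^T$ decomposition, and a separate proposition for each feedthrough condition.

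Later work, such as Weerts et al. (2018b,c) and Cheng et al. (2022), quotes this reduction. Gevers et al. (2019) treat singular spectra with a different definition, which asks for the noise spectrum instead of the noise model. Generic and local notions for partially measured networks are studied by Hendrickx et al. (2019) and Hansson et al. (2026).

This paper proves the rank test with its original definition of identifiability and under all three feedthrough conditions. The simplification lies in (a). We attach an explicit residual filter to each model. For two models with the same second-order statistics, the mean square difference of their residuals is the trace of a product of two constant matrices. Each feedthrough condition makes this trace zero, and equality of the transfer functions $T$ can then be read off.

The underlying idea is the orthogonality argument of prediction error theory (Ljung, 1999). Our filter extends the one that Weerts et al. (2018b) use for strictly proper modules and a noise model with a stably invertible upper block. For (b) we retain the row comparison of Gonçalves and Warnick (2008) and Weerts et al. (2018a). For necessity we use two familiar devices: premultiplying the network equation (cf. Gevers et al., 2017) and scaling a kernel vector (cf. van Waarde et al., 2018).

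Sections 2 and 3 give the setting and definitions. Section 4 answers question (a), and Section 5 illustrates the answer. The theorem is stated in Section 6, and the two proofs are compared in Section 7. The complete proof is in the Appendix and relies on none of the cited results.

## 2 Network setting

We use the framework of Van den Hof et al. (2013) and Weerts et al. (2018a):

$$
w=Gw+Rr+He. \tag{1}
$$

Here $w$ contains $L$ measured node signals, $r$ contains $K$ known excitations, and $e$ is white noise of dimension $p\le L$ with covariance $\Lambda$. All transfer matrices are rational with real coefficients. Put

$$
U=[\,R\;\;H\,],\qquad T=[\,T_{wr}\;\;T_{we}\,]=(I-G)^{-1}U .
$$

On the unit circle, the noise observed at the nodes has spectrum

$$
\Phi=T_{we}\Lambda T_{we}^*,
$$

where $^*$ denotes the conjugate transpose.

For a proper transfer matrix $F$ we write $F^\infty=F(\infty)$. We call $F$ *stable* if it is proper and has no poles in $|z|\ge1$. Its expansion in powers of $z^{-1}$ then converges uniformly on the unit circle, so termwise integration gives

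$$
\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{i\omega})\,d\omega=F^\infty. \tag{2}
$$

## 3 Model sets and identifiability

The following notions are those of Weerts et al. (2018a).

**Definition 1 (network model).** A network model is a quadruple $M=(G,R,H,\Lambda)$ such that:

- $G$ has zero diagonal, and $G$ and $(I-G)^{-1}$ are stable;
- the network is well-posed, that is, the principal minors of $I-G^\infty$ are nonzero;
- $R$ is proper;
- $H$ is stable and has a stable left inverse $H^\dagger$, and the first $p$ rows of $H^\infty$ form $I_p$;
- $\Lambda$ is positive definite.

**Definition 2 (model set).** A model set $\mathcal M$ is a family of network models with common $L$, $K$ and $p$. Each entry of $[\,G\;\;U\,]$ is either *parametrized* or *fixed*. A fixed entry is the same in all models, and the diagonal of $G$ is fixed.

Objects that belong to a model $M_k$ carry the subscript $k$.

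**Definition 3 (network identifiability).** $\mathcal M$ is *globally network identifiable at* $M_0\in\mathcal M$ if no other model in $\mathcal M$ has the same pair $(T_{wr},\Phi)$. It is *globally network identifiable* if this holds at each of its models.

Let $\mathcal J_i$ be the set of parametrized positions in row $i$ of $G$, and let $\mathcal C_i$ be the set of fixed positions in row $i$ of $U$. Define

$$
\check T_i(M)=\text{the submatrix of }T\text{ with rows }\mathcal J_i\text{ and columns }\mathcal C_i .
$$

The constant matrices $G^\infty$ and $R^\infty$ have their own pattern of parametrized and fixed entries. The same construction, with $(G^\infty,R^\infty,T_{wr}^\infty)$ in place of $(G,U,T)$, gives a real matrix $N_i(M)$. Weerts et al. denote it by $\check T_i^\infty$.

Ranks of transfer matrices are taken over $\mathbb R(z)$. A matrix without rows has full row rank.

## 4 Conditions for recovering the network transfer function

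### 4.1 The three feedthrough situations

Write $\Sigma=H^\infty\Lambda(H^\infty)^T$.

**Assumption 1.** The model set satisfies one of the following conditions.

- **(F1)** $G^\infty=0$ for every model.
- **(F2)** There is a permutation matrix $\Pi$ such that, for every model, $\Pi^TG^\infty\Pi$ is upper triangular and $\Sigma$ is diagonal.
- **(F3)** $N_i(M)$ has full row rank for every $i$ and every model $M$.

These are the conditions of Propositions 1–3 of Weerts et al. (2018a). Their third condition also asks for at most $K$ parametrized entries in each row of $[\,G^\infty\;\;R^\infty\,]$. This says that $N_i$ has no more rows than columns, so it follows from (F3).

The role of the rank conditions is expressed by an elementary comparison of rows.

**Lemma 1.** *Let $M_0,M_1\in\mathcal M$.*

*(a) If $T_1=T_0$ and every $\check T_i(M_0)$ has full row rank, then $G_1=G_0$ and $U_1=U_0$.*

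*(b) If $T_{wr,1}=T_{wr,0}$ and every $N_i(M_0)$ has full row rank, then $G_1^\infty=G_0^\infty$.*

See Appendix A for the proof.

### 4.2 A common treatment of the three situations

**Proposition 1.** *Under Assumption 1, two models in $\mathcal M$ have the same pair $(T_{wr},\Phi)$ if and only if they have the same pair $(T,\Lambda)$.*

The proof, in Appendix B, uses the residual filter

$$
P=\bigl[I-(H-H^\infty)H^\dagger\bigr](I-G), \tag{3}
$$

where $H^\dagger$ is any stable left inverse of $H$. This filter turns the observed noise $T_{we}e$ into the white noise $H^\infty e$.

**Remark 1.** The sufficient condition in Theorem 1 of Weerts et al. (2018a) also follows from Proposition 1, by their argument. Suppose that for one transfer matrix $Q$ with $L$ columns, $D=UQ$ is diagonal and nonsingular in every model with $T=T_0$. Then $(T_0Q)^{-1}=D^{-1}(I-G)$. The diagonal of this matrix determines $D$, after which $G$ and $U=(I-G)T_0$ are determined. Under Assumption 1, $\mathcal M$ is therefore identifiable at $M_0$.

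## 5 Illustrative example

**Example 1.** Take $L=2$, $K=0$, $p=1$ and $\Lambda=1$. For $g\in\mathbb R$, let

$$
G=\begin{bmatrix}0&g\\0&0\end{bmatrix},\qquad
H=\begin{bmatrix}1-gz^{-1}\\ z^{-1}\end{bmatrix},\qquad
H^\dagger=\begin{bmatrix}1&g\end{bmatrix}.
$$

These models satisfy (F2), and

$$
T_{we}=\begin{bmatrix}1\\z^{-1}\end{bmatrix},\qquad
\Phi=\begin{bmatrix}1&z\\z^{-1}&1\end{bmatrix},\qquad
P=\begin{bmatrix}1+gz^{-1}&-g\\-z^{-1}&1\end{bmatrix}.
$$

The spectrum determines neither $G^\infty$ nor $P$. However, $P\Phi$ does not depend on $g$, and this product is what the proof of Proposition 1 recovers. The filter $P$ is stable even for $|g|\ge1$, when the upper entry of $H$ has no stable inverse. $\square$

## 6 Network identifiability of structured model sets

Theorem 2 of Weerts et al. (2018a) assumes that (a) each parametrized entry ranges over all proper rational functions, and (b) the parametrized entries of the model have no parameters in common. The range in (a) is necessarily limited by Definition 1 and by the chosen feedthrough condition (cf. Cheng et al., 2022, Assumption 2). As in the original proof, (b) allows transfer functions to be changed while $\Lambda$ is kept. We need only the following consequence.

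**Assumption 2.** Let $M_0\in\mathcal M$, and let $M_1$ be obtained by adding strictly proper transfer functions to parametrized entries of $[\,G_0\;\;U_0\,]$, with $\Lambda_1=\Lambda_0$. If $M_1$ satisfies Definition 1, then $M_1\in\mathcal M$.

Such a change leaves $G^\infty$, $R^\infty$, $H^\infty$ and $\Lambda$ unchanged, so it preserves each of (F1)–(F3). Hence (a) and (b) imply Assumption 2, and the next statement contains the original theorem.

**Theorem 1.** *Let the model set $\mathcal M$ satisfy Assumptions 1 and 2.*

1. *$\mathcal M$ is globally network identifiable at $M_0\in\mathcal M$ if and only if, for every $i$,*
   - *row $i$ of $[\,G\;\;U\,]$ contains at most $K+p$ parametrized entries, and*
   - *$\check T_i(M_0)$ has full row rank.*
2. *$\mathcal M$ is globally network identifiable if and only if these conditions hold for every $M_0\in\mathcal M$.*

*Sufficiency does not require Assumption 2.*

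See Appendix C for the proof.

## 7 Discussion of the proof

Appendix B, together with Lemma 1(b), replaces Lemma 1 and Propositions 1–3 of Weerts et al. (2018a). It uses neither existence nor uniqueness of spectral factors, and it makes no distinction between $p=L$ and $0<p<L$. A proof by factorization first determines $T_{we}$ up to a constant right factor and must then eliminate that factor. Here no such factor appears, and the feedthrough conditions serve only to show that one trace is zero.

Two points that need additional argument in the original proof are also settled.

First, the original treatment of (F2) and (F3) identifies $\lim_{z\to\infty}\Phi(z)$ with $T_{we}^\infty\Lambda(T_{we}^\infty)^T$. Example 1 shows that this limit need not exist. One has to read it as the innovation covariance, and then show that this covariance is determined by $\Phi$. In Appendix B only stable transfer matrices are evaluated at infinity.

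Second, necessity requires a perturbed model that still satisfies Definition 1. The original proof does not check this. In Appendix C it follows from multiplying (1) by a monic filter that is stable and has a stable inverse.

**Remark 2.** The trace argument also covers mixtures of (F1) and (F2). Divide the nodes into ordered groups, in the same way for all models. Suppose that $\Sigma$ is block diagonal and that $G^\infty$ is block upper triangular with fixed diagonal blocks. The product on the right of (5) below is then strictly block upper triangular, so its trace is zero. Proposition 1 and Theorem 1 therefore hold with this condition in place of Assumption 1.

## 8 Conclusions

Under any of the three feedthrough conditions, models with equal second-order statistics produce equal residuals, and therefore have the same network transfer function and noise covariance. For freely and independently parametrized model sets, the rank test then follows from the linear equation $(I-G)T=U$. Correlated and rank-reduced noise need no separate theory.

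## Appendix

### A Proof of Lemma 1

(a) Subtracting the equations $(I-G_k)T_0=U_k$ for $k=0,1$ gives

$$
(G_1-G_0)T_0=U_0-U_1 .
$$

Row $i$ of $G_1-G_0$ is zero outside $\mathcal J_i$, and row $i$ of $U_0-U_1$ is zero on $\mathcal C_i$. The restriction of the former row to $\mathcal J_i$ thus lies in the left kernel of $\check T_i(M_0)$, and so it is zero. Hence $G_1=G_0$, and then $U_1=U_0$.

(b) Apply the same argument to $(I-G_k^\infty)T_{wr,0}^\infty=R_k^\infty$. $\square$

### B Proof of Proposition 1

The pair $(T,\Lambda)$ determines $(T_{wr},\Phi)$ by definition. For the converse we may assume $p\ge1$, since otherwise $T=T_{wr}$.

For any model, take $P$ from (3) and put $Z=T_{we}\Lambda(H^\infty)^T$. Both are stable, with

$$
P^\infty=I-G^\infty,\qquad Z^\infty=(I-G^\infty)^{-1}\Sigma .
$$

Since $H^\dagger H=I$, we have $PT_{we}=H^\infty$. On the unit circle this gives

$$
\Phi P^*=Z,\qquad P\Phi P^*=\Sigma. \tag{4}
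$$

Now let $M_0$ and $M_1$ share $T_{wr}$ and $\Phi$, and put $X=P_1-P_0$. By (4), $X\Phi X^*$ agrees on the unit circle with the stable matrix $(P_1-P_0)(Z_1-Z_0)$. Thus (2) yields

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}(X\Phi X^*)\,d\omega
=\operatorname{tr}\bigl[(G_0^\infty-G_1^\infty)(Z_1^\infty-Z_0^\infty)\bigr]. \tag{5}
$$

The right-hand side is zero. Under (F1), and under (F3) by Lemma 1(b), the first factor vanishes. Under (F2), conjugation by $\Pi$ makes the first factor strictly upper triangular and the second upper triangular.

The integrand in (5) is continuous and equals the squared Frobenius norm of $X\Phi^{1/2}$. It therefore vanishes identically, so $P_1\Phi=P_0\Phi$ and $\Phi P_1^*=\Phi P_0^*$. By (4),

$$
Z_1=Z_0,\qquad \Sigma_1=P_1\Phi P_1^*=P_0\Phi P_0^*=\Sigma_0 .
$$

The first equality holds on the unit circle, and hence as an identity of rational matrices.

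Because the first $p$ rows of $H^\infty$ form $I_p$, the leading $p\times p$ block of $\Sigma$ is $\Lambda$, and the first $p$ columns of $Z$ form $T_{we}\Lambda$. It follows that $\Lambda_1=\Lambda_0$ and $T_{we,1}=T_{we,0}$. $\square$

### C Proof of Theorem 1

Part 2 is part 1 applied to every model. Row $i$ of $[\,G\;\;U\,]$ has $|\mathcal J_i|+K+p-|\mathcal C_i|$ parametrized entries, and full row rank of $\check T_i$ forces $|\mathcal J_i|\le|\mathcal C_i|$. So the rank condition implies the counting condition, and it suffices to prove that it is equivalent to identifiability at $M_0$.

**Sufficiency.** Let $M_1\in\mathcal M$ have the same $(T_{wr},\Phi)$ as $M_0$. Proposition 1 gives $T_1=T_0$ and $\Lambda_1=\Lambda_0$. Lemma 1(a) then gives $M_1=M_0$.

**Necessity.** Suppose that $\check T_i(M_0)$ does not have full row rank. Then there is a rational row vector $x\ne0$ of length $L$, zero outside $\mathcal J_i$, such that $xT_0$ is zero on $\mathcal C_i$. With $u_i$ the $i$th unit column vector, put

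$$
S=I-u_i\,x\,(I-G_0)^{-1}.
$$

Multiply $x$ by a common denominator of its entries and by $\varepsilon z^{-n}$, with $n$ large and then $\varepsilon>0$ small. We may thus assume that $x$ is stable and strictly proper, and that $\|I-S(z)\|\le\frac12$ for $|z|\ge1$. Then $S$ and $S^{-1}$ are stable, and $S^\infty=I$.

Define $M_1$ by

$$
I-G_1=S(I-G_0),\qquad U_1=SU_0,\qquad \Lambda_1=\Lambda_0. \tag{6}
$$

Explicitly, $G_1=G_0+u_ix$ and $U_1=U_0-u_ixT_0$. Only parametrized entries change, and the increments are strictly proper. In particular, $G_1$ has zero diagonal, $R_1$ is proper, and all feedthrough terms are those of $M_0$.

The matrices $G_1$, $(I-G_1)^{-1}=(I-G_0)^{-1}S^{-1}$ and $H_1=SH_0$ are stable, and $H_0^\dagger S^{-1}$ is a stable left inverse of $H_1$. So $M_1$ satisfies Definition 1, and Assumption 2 gives $M_1\in\mathcal M$.

By (6), the two models have the same $T$ and $\Lambda$, and therefore the same $(T_{wr},\Phi)$. Since $G_1\ne G_0$, the model set is not identifiable at $M_0$. $\square$
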